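# Poisson Intensity Estimation Below the Pixel Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to logarithmic factors, how accurately a piecewise smooth planar intensity can be estimated when about $n$ photons are counted on $N$ ideal square pixels. The image has at most $K$ edges, where $K\ge2$ is fixed. Edges and surfaces have Hölder smoothness $\alpha,\beta\in(1,2]$. The edges may cross or touch, and the contrasts are unknown and may vanish. If the edge directions have a bounded density, as for convex arcs with curvature bounded below, the minimax squared $L_2$ risk is**

$$n^{-s/(s+1)}+(nN^2)^{-\alpha/(5\alpha+1)}+N^{-\alpha/(\alpha+1)},\qquad s=\min(\alpha,\beta).$$

**The same upper bound holds without the condition on directions if the array has a random orientation. With neither assumption, the last two terms are replaced by the pixel width $N^{-1/2}$. Thus a single exposure can resolve several edges lying inside the same pixels. On the class with bounded direction density, dividing the photons among shifted exposures gains at most a logarithmic factor as long as $n\le N^{(3\alpha-1)/(\alpha+1)}$. Given the class parameters, the estimator is computable in polynomial time. It uses finite differences along lattice vectors that nearly follow the edges.**

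Keywords: binned data, Diophantine approximation, minimax estimation, photon-limited imaging, platelets, subpixel resolution

## I. Intensity Estimation from Binned Counts

Photon-limited images in astronomy and medicine are usually recorded as counts on a pixel array. Their risk theory mostly assumes that each photon's position is known exactly. Under that assumption, Willett and Nowak [1] obtain the rate $n^{-s/(s+1)}$, up to logarithms, for platelet estimates of piecewise $(\alpha,\beta)$-smooth images. They close by observing that binning limits the accuracy of every method, but they do not quantify the limit. This paper does so.

The obvious guess is that binning adds the pixel width $N^{-1/2}$ to the risk, because two edges inside one row of pixels can be moved without changing any expected count. This guess is correct in the worst case. We show that it is wrong by a power of $N$ at high counts when the edges are curved or randomly oriented.

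There are two main contributions: (1) an estimator whose risk is bounded, image by image, through an arithmetic property of the edge slopes, and (2) minimax lower bounds that match the resulting rates up to logarithms. Together they identify an intermediate regime, with exponent $\alpha/(5\alpha+1)$, between the photon-limited and pixel-limited regimes.

### A. Problem Formulation

Divide $\Omega=[0,1]^2$ into $N$ pixels of side $\Delta=N^{-1/2}$, where $1/\Delta$ is a power of two. For a function $v$ on the plane, put

$$\bar v(z)=\Delta^{-2}\int_{z+[0,\Delta]^2}v,\qquad z=(x,y)\in\mathbb R^2 .$$

Index pixels by their lower left corners, which lie in the lattice $\Delta\mathbb Z^2$. We observe independent counts

$$X_z\sim\mathrm{Poisson}\big(n\Delta^2\bar f(z)\big),$$

and write $Y(z)=X_z/(n\Delta^2)$. The operator $\Pi$ replaces a function by its average on each pixel, and $\Pi^\perp v=v-\Pi v$. Norms are $L_2(\Omega)$ norms unless indicated.

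**Definition 1** *Let $\alpha,\beta\in(1,2]$. The class $\mathcal F=\mathcal F(\alpha,\beta,K,L)$ consists of the functions*

$$f(z)=f_{\sigma(z)}(z),\qquad \sigma(z)=\big(1_{\{\varphi_k(z)>0\}}\big)_{k=1}^K,\qquad z\in\mathbb R^2,$$

*with the following properties.*

- *For each $k$, $|\nabla\varphi_k|\le L$ and $\nabla\varphi_k$ is $(\alpha-1)$-Hölder with constant $L$. On the edge $\Gamma_k=\{\varphi_k=0\}$, $|\nabla\varphi_k|\ge1$.*
- *For each $\sigma\in\{0,1\}^K$, $0\le f_\sigma\le L$, $|\nabla f_\sigma|\le L$, and $\nabla f_\sigma$ is $(\beta-1)$-Hölder with constant $L$.*

*Let $\theta_k$ be the direction of $\nabla\varphi_k$, and put $\Gamma_k'=\Gamma_k\cap[-1,2]^2$. The subclass $\mathcal F^\circ$ of images with* turning edges *is defined by requiring, for every $k$ and every interval of angles $I$,*

$$\mathrm{length}\{z\in\Gamma_k':\theta_k(z)\in I\}\le L|I| .$$

The class $\mathcal F$ contains the finite superpositions of horizon images in [1], as well as concatenations along equally smooth curves. It allows junctions, cusps, occlusions and arbitrarily thin filaments. A convex arc of curvature at least $1/L$ satisfies the turning condition.

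The minimax risk over a class $\mathcal G$ is

$$\mathcal R(\mathcal G)=\inf_{\widehat f}\sup_{f\in\mathcal G}\mathbb E\|\widehat f-f\|^2.$$

Throughout, $n\ge2$, $N\ge4$, and

$$s=\min(\alpha,\beta),\qquad \delta=\max\big\{(nN^2)^{-\alpha/(5\alpha+1)},\;N^{-\alpha/(\alpha+1)}\big\}.$$

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\beta,K,L$.

### B. Relation to Edge Estimation and Subpixel Reconstruction

Minimax theory for images with edges was developed by Korostelev and Tsybakov [2]. Wedgelets [3], platelets [1] and bandlets [4] attain the corresponding rates up to logarithms when the discretization is fine enough to be neglected.

The closest precedent is the work of Hall and Raimondo [5], [6] on recovering a single boundary from *point samples* on a regular grid. They found that the local error depends on number-theoretic properties of the slope, and that averaging along a curved boundary largely removes this dependence. We use that idea in Lemma 1. Our data, however, are noisy *integrals* of an image with several interacting edges. The main work is to show that the corners of pixels can serve as sample points.

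For noiseless cell averages, Harten's subcell resolution [7] and the methods of Cohen *et al.* [8], [9] locate an isolated interface to high order. They rely on a cell average determining the position of the interface between two identifiable levels. That fails when several edges share a pixel, since the levels between them are not observed separately. Our lower bounds use two edges and do not conflict with those results.

Tilting a *known* straight edge to sample a detector's response is the slanted-edge calibration method [10]. Minimax rates for point sources under Poisson deconvolution are studied in [11]. We know of no earlier determination of $\mathcal R(\mathcal F^\circ)$ as a function of both $n$ and $N$.

### C. The Role of Pixel Corners

The following heuristic explains the rates. The length of a straight edge inside a pixel is a piecewise linear function of its offset, with breakpoints where the edge passes through a corner. Away from corners, the counts therefore reveal only the mass and first moment of a thin bundle of edges.

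A corner inside a bundle of width $\delta$ reveals more. It exposes a mass of order $\delta^2$, with squared signal-to-noise ratio $n\delta^4/\Delta^2$. The bundle can change shape over a length $h=\delta^{1/\alpha}$, which typically contains $h\delta/\Delta^2$ corners. Recovery should thus require

$$h\delta\ge\Delta^2,\qquad nh\delta^5\ge\Delta^4. \tag{1}$$

These conditions give the two terms defining $\delta$.

The difficulty is that replacing curved edges by straight ones changes a pixel's mass by as much as $\Delta\delta$, far more than the signal $\delta^2$. The usual balance of approximation error against variance is therefore too crude. We construct tests that cancel the approximation error and retain the corner signal.

## II. Subpixel Intensity Estimation

The estimator treats $\Pi f$ and $\Pi^\perp f$ separately.

*Pixel averages.* Consider recursive dyadic partitions $\mathcal P$ of $\Omega$ into squares no smaller than pixels. Decorate each leaf with $K$ half-planes and one affine function for each sign pattern. Restrict the parameters to multiples of $1/n$ in a sufficiently large fixed range, and clip the resulting function $F$ to $[0,L]$. Regard $Y$ as a function constant on pixels. Let $\widetilde f$ be the function $\Pi F$ that minimizes

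$$\|Y-\Pi F\|^2+A_0|\mathcal P|\frac{\log n}{n}, \tag{2}$$

where $A_0$ is a large constant. This is a least squares variant of platelet estimation.

If $\delta\ge\Delta$, or if $N$ is below a constant $N_0$ depending on the class, we output $\widehat f=\widetilde f$. Otherwise we continue.

*Subpixel candidates.* Choose a dyadic number $h\in[\delta^{1/\alpha},2\delta^{1/\alpha})$. Then (1) holds, and $Q=h/\Delta$ is an integer. Divide $\Omega$ into dyadic squares $S$ of side $h$.

A *candidate* $F$ on $S$ is specified by $K$ half-planes and a constant level for each sign pattern. Normal directions are multiples of $2\pi/N$. Offsets from the center of $S$, and levels, are multiples of $1/N$ in $[-2,2]$ and $[0,L]$ respectively. The *lines of $F$* are those boundary lines that meet $S$.

*An arithmetic penalty.* Let $d_q(m)$ be the largest gap between the points $m,2m,\ldots,qm$ on $\mathbb R/\mathbb Z$. Let $[\theta]$ be the multiple of $2\pi/N$ nearest to $\theta$. Define

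$$g(m)=\max_{1\le q\le Q}q\,d_q(m),\qquad \gamma(\theta)=\sum_{\substack{m\in\{\tan[\theta],\,\cot[\theta]\}\\ |m|\le2}}g(m).$$

Thus $\gamma\ge1$, and $\gamma$ is large near rational slopes with small denominators. Let $\gamma(F)$ be the sum of $\gamma$ over the normal directions of the lines of $F$.

*Selection.* For a large constant $A$, call two candidates *distant* if

$$\|\Pi^\perp(F-F')\|^2_{L_2(S)}>A\log N\,\big(h\delta\log N+\Delta^2\gamma(F)+\Delta^2\gamma(F')\big). \tag{3}$$

Lemma 2 below assigns to each unordered distant pair a linear functional $T$ of the pixel values and a threshold $\tau$. Reject $F$ if $|T(Y-\bar F)|>2\tau$ for some distant pair containing it. Let $\widehat F_S$ minimize $\gamma(F)$ among the remaining candidates, with $\widehat F_S=0$ if none remains. Selection by pairwise tests follows the approach of Le Cam and Birgé; see [12].

The estimate $\widehat f$ equals $\widetilde f+\Pi^\perp\widehat F_S$ on each $S$, clipped to $[0,L]$.

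## III. Error Analysis

**Theorem 1** *Let $\alpha,\beta\in(1,2]$, let $K\ge2$, and let $L$ be sufficiently large. Then*

$$n^{-s/(s+1)}+\delta\;\lesssim\;\mathcal R(\mathcal F^\circ)\;\lesssim\;\Big(\frac{\log n}{n}\Big)^{s/(s+1)}+\delta\log^3N, \tag{4}$$

*and $\widehat f$ attains the upper bound. Without the turning condition,*

$$n^{-s/(s+1)}+N^{-1/2}\;\lesssim\;\mathcal R(\mathcal F)\;\lesssim\;\Big(\frac{\log n}{n}\Big)^{s/(s+1)}+N^{-1/2}. \tag{5}$$

The upper bounds are proved in Appendix I and the lower bounds in Appendix III.

**Example 1** For $\alpha=\beta=2$, the risks are as follows, up to logarithms.

| Photons | Turning edges | Unrestricted edges |
|---|---|---|
| $n\le N^{3/4}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $N^{3/4}\le n\le N^{5/3}$ | $(nN^2)^{-2/11}$ | $N^{-1/2}$ |
| $n\ge N^{5/3}$ | $N^{-2/3}$ | $N^{-1/2}$ |

In particular, retaining the unbinned rate requires about $n^{4/3}$ pixels, many more than there are photons.

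**Remark 1** If the intensities are also required to be at least $1/L$, Theorem 1 holds for the squared Hellinger loss $\int(\widehat f^{1/2}-f^{1/2})^2$. The two losses are then equivalent for estimates in $[0,L]$, and the images in our lower bounds satisfy this requirement.

### A. Upper Bounds on Estimation Performance

The upper bound in (4) follows from a bound for individual images, which needs no turning condition.

**Theorem 2** *Suppose $\delta<\Delta$ and $N\ge N_0$. For every $f\in\mathcal F$,*

$$\mathbb E\|\widehat f-f\|^2\lesssim\Big(\frac{\log n}{n}\Big)^{s/(s+1)}+\delta\log^2N+\frac{\Delta^2\log N}{h}\sum_{k=1}^K\int_{\Gamma_k'}\gamma(\theta_k), \tag{6}$$

*where the integrals are with respect to arc length.*

**Corollary 1** *Let any $f\in\mathcal F$ be rotated about the center of $\Omega$ by a uniform random angle before it is observed. The risk of $\widehat f$ for the rotated image, averaged over the angle, satisfies the upper bound in (4).*

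Theorem 2 and Corollary 1 are proved in Appendix I. They rest on two lemmas, stated under the assumptions of Theorem 2. The first describes the penalty.

**Lemma 1**

*(a) $\int_0^{2\pi}\gamma(\theta)\,d\theta\lesssim\log^2N$.*

*(b) $g(m)\gtrsim\min(Q,1/|m|)$.*

*(c) Let $I,I'$ be closed intervals with $2\Delta\le|I|\le h$ and $|I||I'|\ge8\Delta^2g(m)$. The parallelogram $\{x\in I,\ y-mx\in I'\}$ contains at least $|I||I'|/(4\Delta^2)$ lattice points.*

Call a candidate $F$ a *tangent model* of $f$ on $S$ if it is obtained as follows. Its levels are the rounded values of the $f_\sigma$ at the center of $S$. If $\Gamma_k$ meets $S$, its $k$th half-plane is the rounded tangent half-plane of $\{\varphi_k>0\}$ at some point of $\Gamma_k\cap3S$, where $3S$ is the concentric enlargement. Otherwise that half-plane agrees with $\{\varphi_k>0\}$ on $S$, and its boundary misses $S$.

**Lemma 2 (Separation)** *Let $A$ be sufficiently large. From any distant pair $F,F'$ one can construct a linear functional $T$ of the pixel values in $S$ and a number $\tau>0$ such that:*

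*(i) $|T(\bar F-\bar F')|\ge5\tau$.*

*(ii) $|T(\bar f-\bar F)|\le\tau$ whenever $F$ is a tangent model of $f\in\mathcal F$, and likewise for $F'$.*

*(iii) $\mathbb P\big(|T(Y-\bar f)|>\tau\big)\le2N^{-A/C}$ for every $f\in\mathcal F$, where $C$ does not depend on $A$.*

Lemma 1 is proved in Appendix I and Lemma 2 in Appendix II.

### B. Shifted Exposures

A standard way to gain resolution is to combine exposures shifted by fractions of a pixel [13]. For turning edges, this cannot improve the rate until the single-exposure risk has saturated.

**Theorem 3** *Under the assumptions of Theorem 1, let $n\le N^{(3\alpha-1)/(\alpha+1)}$. Suppose that finitely many independent exposures, with intensities $n_jf$ and $\sum_jn_j=n$, are recorded on arbitrary translates of the array fixed in advance. Then the minimax risk over $\mathcal F^\circ$ is still $\gtrsim n^{-s/(s+1)}+\delta$, uniformly in the number of exposures.*

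Theorem 3 is proved in Appendix III.

## IV. Algorithm and Computational Complexity

The criterion (2) is additive over leaves. It is minimized by the usual bottom-up tree pruning [1], with $n^{O(1)}$ decorations examined at each node.

The subpixel stage examines $N^{O(1)}$ pairs of candidates. For each pair, the construction in Appendix II computes areas of polygons, enumerates lattice points, and locates points where two explicit Lipschitz functions of one variable are large. All relevant scales and values are bounded below by fixed powers of $1/N$, so grids of polynomial size suffice to locate these points.

Hence $\widehat f$ can be computed with $(nN)^{O(1)}$ arithmetic operations and evaluations of elementary functions. The exponent depends on $K$. We do not claim that this exhaustive implementation is practical.

## V. Conclusions and Open Questions

Pixel width determines the worst-case effect of binning because edges can align with the array. For curved or randomly oriented edges of smoothness two, the squared error can instead be driven down to about $N^{-2/3}$, with no assumption on edge separation or contrast. For turning edges, Theorem 1 gives the number of photons needed at every intermediate accuracy, up to logarithms.

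The results concern two dimensions, smoothness at most two, and ideal square pixels without optical blur. The estimator uses the class parameters. Removing the logarithmic gaps and treating smoother edges remain open. Smoother edges lead to lattice points near curved arcs, for which Lemma 1 is no longer sufficient.

## Appendix I
## Proof of the Upper Bounds

By the implicit function theorem, $\Gamma_k$ is a single $C^\alpha$ graph in any disc of small fixed radius centered on it. The edges therefore have bounded length in any fixed disc, and they meet $O(1/t)$ dyadic squares of side $t$ in $\Omega$. In particular,

$$\|\Pi^\perp f\|^2\lesssim\Delta. \tag{7}$$

We use Bernstein's inequality in the following form. If the $X_z$ are independent Poisson variables with means $\mu_z$, and $|b_z|\le b$, then

$$\mathbb P\Big(\Big|\sum_z b_z(X_z-\mu_z)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_z b_z^2\mu_z+2bt/3}\Big). \tag{8}$$

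**Lemma 3** *For $f\in\mathcal F$, $\ \mathbb E\|\widetilde f-\Pi f\|^2\lesssim(\log n/n)^{s/(s+1)}$.*

**Proof of Lemma 3** This is the standard penalization argument [1], [14]. By (8), for each fixed $F$ and with probability at least $1-2e^{-t}$,

$$2|\langle Y-\Pi f,\Pi F-\Pi f\rangle|\le\tfrac12\|\Pi F-\Pi f\|^2+O(t/n).$$

There are at most $n^{O(j)}$ decorated partitions with $j$ leaves. A union bound and integration over $t$ give, for $A_0$ large,

$$\mathbb E\|\widetilde f-\Pi f\|^2\lesssim\min_F\Big\{\|\Pi(F-f)\|^2+|\mathcal P|\frac{\log n}{n}\Big\}.$$

Take $h_0\asymp(\log n/n)^{1/(s+1)}$. Start with squares of side comparable to $\sqrt{h_0}$, and refine those meeting an edge down to side $h_0$. Never split a pixel. This produces $O(1/h_0)$ leaves.

On a single-pixel leaf, use the rounded average of $f$. On other leaves, use rounded tangent half-planes and affine Taylor polynomials. The squared error after applying $\Pi$ is $O(h_0^\alpha+h_0^\beta+1/n)$, which proves the lemma. ■

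**Proof of Lemma 1**

(a) Fix $q$. By Dirichlet's theorem, there is a reduced fraction $p/r$ with $r\le q$ and $|m-p/r|\le1/(rq)$. Modulo one, the points $m,\ldots,rm$ lie within $1/r$ of the $r$ distinct multiples of $1/r$. Hence $d_q(m)\le3/r$.

Thus $qd_q(m)>\lambda$ forces $r<3q/\lambda$. The set of such $m\in[0,1]$ has measure at most

$$\sum_{r<3q/\lambda}(r+1)\frac{2}{rq}\le\frac{12}{\lambda}.$$

Since $qd_q\le Q$, we obtain $\int_0^1qd_q\lesssim\log N$. As $d_q$ is nonincreasing in $q$, restricting the maximum defining $g$ to powers of two loses at most a factor of two. Therefore $\int_0^1g\lesssim\log^2N$.

Finally, $g$ has period one, and changing $m$ by $O(1/N)$ changes $g$ by $O(Q^2/N)=O(1)$. A change of variables gives (a).

(b) If $q|m|\le1/2$, then $d_q(m)\ge1/2$. Also $g\ge1$.

(c) Let $\mathcal T$ be a parallelogram of the given shape with both sides halved, centered at the origin. Any translate of $\mathcal T$ spans $q=\lfloor|I|/(2\Delta)\rfloor$ consecutive lattice columns. The values of $y-mx$ at lattice points in those columns have gaps at most

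$$\Delta g(m)/q\le4\Delta^2g(m)/|I|\le|I'|/2.$$

Every translate of $\mathcal T$ therefore contains a lattice point, so $\mathcal T$ contains a fundamental domain of the lattice.

Write the given parallelogram as $z+2\mathcal T$. The translates of the fundamental domain by its lattice points cover $z+\mathcal T$. Comparing areas gives (c). ■

**Proof of Theorem 2** If $\Gamma_k$ meets $S$, then $\Gamma_k\cap3S$ has length at least $h$. We can therefore fix a tangent model $F_S$ on every square with

$$\gamma(F_S)\le\frac1h\sum_k\int_{\Gamma_k\cap3S}\gamma(\theta_k). \tag{9}$$

Let $f_S^c$ have the true edges of $f$ and the constant levels of $F_S$. Then $f-f_S^c=O(h)$ on $S$, and this difference has bounded gradient in pixels that meet no edge. By Taylor's theorem, $f_S^c$ and $F_S$ differ only within $O(\delta)$ of the tangent lines. Only $O(1/h)$ squares meet an edge, and $h^2\lesssim\delta$. Consequently,

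$$\sum_S\|\Pi^\perp(f-F_S)\|^2_{L_2(S)}\lesssim\Delta^2+h^2\Delta+\delta\lesssim\delta. \tag{10}$$

There are $N^{O(1)}$ tests. For $A$ large, Lemma 2(iii) shows that all of them satisfy $|T(Y-\bar f)|\le\tau$ with probability at least $1-1/N$. On this event, Lemma 2(ii) shows that no $F_S$ is rejected. Hence $\gamma(\widehat F_S)\le\gamma(F_S)$.

If $S$ meets no edge, then $\gamma(F_S)=0$. Both candidates are then constant, and their subpixel parts vanish.

On the other $O(1/h)$ squares, $F_S$ and $\widehat F_S$ cannot be distant. Otherwise both would lie within $2\tau$ of $Y$ under their common test, contradicting Lemma 2(i). Summing the reverse of (3) gives

$$\sum_S\|\Pi^\perp(\widehat F_S-F_S)\|_{L_2(S)}^2\lesssim\delta\log^2N+\Delta^2\log N\sum_S\gamma(F_S).$$

Combine this with (9), (10) and Lemma 3. Clipping cannot increase the error, and the exceptional event contributes $O(1/N)=O(\delta)$. ■

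**Proof of the upper bounds in Theorem 1 and of Corollary 1** Lemma 3 and (7) give the upper bound in (5). They also give the bound in (4) when $\delta\ge\Delta$ or $N<N_0$.

In the remaining case, use (6) and $\Delta^2/h\le\delta$. Under the turning condition, Lemma 1(a) bounds each integral by $O(\log^2N)$. The class $\mathcal F$ is invariant under rotation, so Fubini's theorem gives the same bound on average for a randomly rotated image. ■

## Appendix II
## Proof of the Separation Lemma

The proof has five steps. We find a strip carrying a substantial part of the discrepancy, locate its signal in the pixel averages, and isolate that signal with lattice differences. We then bound the approximation error and the noise.

Put $u=F-F'$ and $G=\Delta^2(\gamma(F)+\gamma(F'))$. Let $E$ denote the left side of (3). Since $E>0$, we have $G\ge\Delta^2$. A large constant $R$ will be fixed first, and $A$ is then taken large in terms of $R$. Implied constants may depend on $R$, but never on $A$.

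**Step 1: Choosing a strip.** The *kink lines* are the translates of the lines of $F$ and $F'$ by the four vectors in $\{0,-\Delta\}^2$. Let $\mathcal X$ be the set of crossings of nonparallel pairs among the kink lines and the extended sides of $S$. It has $O(1)$ points.

Only pixels cut by a line of $F$ or $F'$ contribute to $E$. For such a pixel $p$, denote its contribution by $E_p$, choose $z_p\in p$ on a cutting line, and put

$$\ell_p=\min\{h,\operatorname{dist}(z_p,\mathcal X)\}.$$

Discard the $O(1)$ pixels with $\ell_p<\Delta$. Also discard those within $R\Delta$ of $\partial S$. A line of slope $|m|\le1$ cuts $O(\min(Q,1/|m|))$ of the latter, and steeper lines are treated symmetrically. By Lemma 1(b), the discarded pixels contribute $O(G)$, which is less than $E/2$.

Summing along each line gives $\sum_p\Delta/\ell_p\lesssim\log N$ over the remaining pixels. Some pixel therefore satisfies

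$$E_p\ell_p/\Delta\gtrsim E/\log N.$$

Fix it, and write $z_0=(x_0,y_0)=z_p$ and $\ell=\ell_p$. Since $E_p\lesssim\Delta^2$, we have $\ell\gtrsim A\Delta$. After exchanging the axes if necessary, the chosen line through $z_0$ is $y=P_0(x)$, with slope $|m_0|\le1$.

Call a line of $F$ or $F'$ *near* if it passes within $R\Delta$ of $z_0$. There are no crossings within distance $\ell$ of $z_0$. This has three consequences.

First, the near lines are graphs $y=P_k(x)$ whose slopes satisfy $|m_k-m_0|\lesssim\Delta/\ell$.

Second, let $d(x)$ be the vertical separation of two kink lines arising from near lines. Unless it is identically zero, this affine function has no zero for $|x-x_0|\le\ell/3$. Thus

$$|d'|\le3|d(x_0)|/\ell . \tag{11}$$

In particular, separations change by at most $30\%$ for $|x-x_0|\le\ell/10$.

Third, all other lines of $F$ and $F'$, and all sides of $S$, stay at distance at least $R\Delta/3$ from

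$$\mathcal U=\{|x-x_0|\le\ell/10,\ |y-P_0(x)|\le R\Delta/2\}.$$

Indeed, their distances are affine along $P_0$, exceed $R\Delta$ at $z_0$, and do not vanish within distance $\ell$.

It follows that $\mathcal U\subset S$ and that, on $\mathcal U$,

$$u=\text{const}+\sum_kc_k1_{\{y>P_k(x)\}},\qquad |c_k|\lesssim1, \tag{12}$$

where the sum runs over the at most $2K$ near lines. From now on, only their kink lines are considered.

The near lines divide $p$ into at most $2K+1$ pieces. Bound $E_p$ by the squared distance from $u$ to its value on the largest piece. This gives two pieces, each of area at least $2\Delta w$, whose values differ by $c>0$, with $c^2w\Delta\gtrsim E_p$. Here $w\le\Delta/2$ and $c\lesssim1$. Hence

$$c^2w\ell\gtrsim A(h\delta\log N+G). \tag{13}$$

Since $\ell\le h$, this implies

$$w\gtrsim cw\gtrsim A(\delta+G/\ell). \tag{14}$$

Let $u_0(y)$ be the right side of (12) at $x=x_0$. By (11), it takes the two values just found on two intervals of length $w$, both within $4\Delta$ of $y_0$.

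**Step 2: Locating the signal.** Put $a_k=m_k\Delta$. Let $W_k$ and $\kappa_k$ be the distribution function and density of $a_k\xi_1-\Delta\xi_2$, where $\xi_1,\xi_2$ are independent and uniform on $[0,1]$. Whenever $z+[0,\Delta]^2\subset\mathcal U$,

$$\bar u(z)=\text{const}+\sum_kc_kW_k(y-P_k(x)).$$

Thus $\bar u$ is a quadratic polynomial between consecutive kink lines. Define

$$\rho=\frac{w}{\Delta\max(|a_0|,w)}\ge\frac{w}{\Delta^2}.$$

By (14), $|a_k-a_0|\lesssim\Delta^2/\ell\lesssim cw/A$. In particular, $\max(|a_k|,w)\asymp\max(|a_0|,w)$.

The density $\kappa_k$ is at most $1/\Delta$. If $a_k\ne0$, it is Lipschitz with constant $1/(\Delta|a_k|)$. Therefore

$$\operatorname{osc}_I\kappa_k\lesssim\rho|I|/w\qquad\text{for intervals with }|I|\ge w. \tag{15}$$

Fix a $C^3$ piecewise polynomial $\psi\ge0$ with integral one and support in $[-1/2,1/2]$. Put $\psi_w=w^{-1}\psi(\cdot/w)$. The function $\psi_w*u_0$ takes both values found in Step 1. Its derivative

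$$\mu=\sum_kc_k\psi_w(\cdot-P_k(x_0))$$

is supported on at most $2K$ intervals of length $w$. Hence $|\mu|\gtrsim c/w$ at some point within $4\Delta$ of $y_0$.

Write $D_av(y)=(v(y)-v(y-a))/a$, with $D_0v=v'$. Suppose $v\in C^1$ is supported on $O(1)$ intervals of length $w$. Then so is $D_av$. Moreover, for every $y$ there is $y'$ with

$$|y'-y|\lesssim\max(|a|,w),\qquad |D_av(y')|\gtrsim\frac{|v(y)|}{\max(|a|,w)}.$$

To see this, move from $y$ in steps of size $|a|$. The walk leaves the support within $O(1+w/|a|)$ steps, so one increment is large. For $a=0$, use the mean value theorem.

Applying this twice to $\mu$ gives a point $y_1$ such that

$$|y_1-y_0|\le C_1\Delta,\qquad w^3|D_{a_0}D_{-\Delta}\mu(y_1)|\gtrsim cw\rho .$$

Here $C_1$ depends only on $K$, and we take $R$ much larger than $C_1$. On the other hand,

$$w^3\big(\psi_w*\bar u(x_0,\cdot)\big)'''(y_1)=w^3\sum_kc_kD_{a_k}D_{-\Delta}\psi_w(y_1-P_k(x_0)). \tag{16}$$

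For $v=D_{-\Delta}\psi_w$ we have

$$|\partial_aD_av|\le\min\Big(\|v''\|_\infty,\frac{2\|v'\|_\infty}{|a|}\Big)\lesssim\frac1{\Delta w^2\max(|a|,w)}.$$

Replacing each $a_k$ by $a_0$ therefore changes (16) by $O(cw\rho/A)$. So (16) has magnitude $\gtrsim cw\rho$.

The left side of (16) integrates $\bar u(x_0,\cdot)$ against a kernel of bounded $L_1$ norm that annihilates quadratics. Thus, for every quadratic polynomial $v$,

$$\sup_{|y-y_1|\le w/2}|\bar u(x_0,y)-v(y)|\gtrsim cw\rho . \tag{17}$$

In particular, some kink line $y=P_*(x)$, of slope $m_*$, meets this segment. Call $t=y-P_*(x)$ the *height* of a point.

**Step 3: Constructing the test.** There are at most $8K$ kink lines, and their heights at $x_0$ have magnitude at most $2R\Delta$. Call an integer $j\ge1$ *free* if none of these magnitudes belongs to $[10^{4j-2}w,10^{4j+2}w)$.

Select the least free integer, together with every free $j$ for which $j+1$ is not free. List the selected integers as $j_1<\cdots<j_J$, and put $\omega_i=10^{4j_i}w$. At most $8K$ integers are not free. For $R$ large, it follows that

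$$J\le8K+1,\qquad \omega_1\lesssim w,\qquad \omega_J\le R\Delta/50.$$

By (11), no kink line meets any of the zones

$$\mathcal Z_i=\{|x-x_0|\le\ell/10,\ \omega_i/2\le t\le8\omega_i\}.$$

Apply Lemma 1(c) with slope $m_*$, $I=[0,\max(2\Delta,8G/\omega_i)]$ and $I'=[\omega_i,2\omega_i]$. It gives a lattice vector $e_i$ that increases height by an amount in $[\omega_i,2\omega_i]$. Its horizontal component is $O(G/\omega_i)$, which is $O(\ell/A)$ by (14). Define

$$\nabla_iv(z)=v(z)-v(z+e_i),\qquad \mathcal D_i=\nabla_1^3\cdots\nabla_i^3,\qquad \mathcal D=\mathcal D_J,$$

with $\mathcal D_0$ the identity.

We apply these operators on the core

$$\mathcal C=\{|x-x_0|\le\ell/30,\ |t|\le2w\}.$$

All pixels involved lie in $\mathcal U$. Also, $\mathcal D_i-\mathcal D_{i-1}$ uses only points of $\mathcal Z_i$. Suppose that $v$ agrees with a function $v_i$ on $\mathcal Z_i$ for each $i$, and put $v_{J+1}=0$. Summation by parts gives

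$$\mathcal Dv=v-v_1+\sum_{i=1}^J\mathcal D_i(v_i-v_{i+1})\qquad\text{on }\mathcal C. \tag{18}$$

Abbreviate $\kappa_k(y-P_k(x))$ to $\kappa_k(z)$. On $\mathcal Z_i$ it agrees with an affine function $\lambda_{k,i}$. Put $\lambda_{k,J+1}=0$. We claim that, for $|x-x_0|\le\ell/10$,

$$\begin{aligned}
|\kappa_k-\lambda_{k,1}|&\lesssim\rho &&\text{if }|t|\le2w,\\
|\lambda_{k,i}-\lambda_{k,i+1}|&\lesssim\rho\,\omega_i/w &&\text{if }|t|\le8\omega_i.
\end{aligned} \tag{19}$$

The first bound follows from (15) by affine extrapolation from $\mathcal Z_1$, since $\omega_1\asymp w$.

For the second, let $j$ be the least free integer greater than $j_i$, and put $\omega'=10^{4j}w\asymp\omega_i$. By the selection rule, no kink line lies between height $\omega'$ and $\mathcal Z_{i+1}$. If $i=J$, none lies above height $\omega'$, and $\kappa_k$ vanishes there. In either case $\lambda_{k,i+1}=\kappa_k$ at heights in $[\omega',2\omega']$. Also $\lambda_{k,i}=\kappa_k$ at heights in $[\omega_i,2\omega_i]$. For fixed $x$, (15) and affine extrapolation now prove the claim.

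Third differences annihilate quadratics.Evaluating (18) at $v=\bar u$ therefore gives $\mathcal D\bar u=V$, where $V$ is $\bar u$ minus its polynomial on $\mathcal Z_1$. By (17), $|V|\gtrsim cw\rho$ at a point with $x=x_0$ and $|t|\le w$.

We can write $V=\sum_kc_kV_k(y-P_k(x))$, where $V_k'=\kappa_k-\lambda_{k,1}$. The $k$th term vanishes on $\mathcal C$ unless one of its kink lines has height $O(w)$ at $x_0$. In that case, (11) gives $|m_k-m_*|\lesssim w/\ell$. By (19), in the coordinates $(x,t)$ the function $V$ has Lipschitz constants $O(\rho w/\ell)$ and $O(\rho)$ on $\mathcal C$.

Consequently there are a number $\tau\asymp cw\rho$ and a parallelogram $\mathcal T\subset\mathcal C$ on which $V$ has constant sign and $|V|\ge5\tau$. The parallelogram has slope $m_*$, horizontal extent $\asymp c\ell$ and vertical thickness $\asymp cw$. By (13), its area is $\gtrsim AG$ and its horizontal extent is $\gtrsim A\Delta$. Lemma 1(c) shows that it contains

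$$M\gtrsim c^2w\ell/\Delta^2$$

lattice points. Define

$$Tv=\frac1M\sum_{z\in\mathcal T\cap\Delta\mathbb Z^2}\mathcal Dv(z).$$

This proves (i).

**Step 4: Cancelling the approximation error.** Suppose $F$ is a tangent model of $f$. The argument for $F'$ is identical. Let $f^c$ have the edges of $f$ and the levels of $F$. Since $w\ell\gtrsim\Delta^2$,

$$|f-f^c|\lesssim h\lesssim\delta/\ell\lesssim\delta\rho . \tag{20}$$

Within $S$, each true edge is within $O(\delta)$ of its tangent line. Because $\delta<\Delta$, taking $R$ large ensures that only edges belonging to near lines enter $\mathcal U$. These edges are graphs $y=H_k(x)$ with

$$|H_k-P_k|\le C_0\delta,\qquad |H_k'-P_k'|\lesssim\delta/h,$$

for a constant $C_0$. Extend $f^c-F$ vertically beyond $\mathcal U$ by freezing the signs associated with all other edges.

Group the near lines of $F$ into bundles, joining consecutive lines whose separation at $x_0$ is at most $4C_0\delta$. By (11), the vertical $C_0\delta$-neighborhoods of different bundles are disjoint. Thus $f^c-F$ is a sum of bounded functions $r$, one per bundle, each supported within $O(\delta)$ of a representative line $P_k$.

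Fix a bundle, and put $B(x)=\int r(x,y)\,dy$. This is a Lipschitz function of the numbers $H_j(x)-P_k(x)$ and $P_j(x)-P_k(x)$, with $j$ in the bundle. Indeed, moving one boundary changes the integral by at most a constant times its displacement, even when boundaries cross. Using (11), we obtain

$$|B|\lesssim\delta,\qquad \operatorname{Lip}(B)\lesssim\delta/\ell. \tag{21}$$

To compute $\bar r(z)$, move the mass of $r$ vertically onto $P_k$. This matters only at abscissae where $P_k$ is within $O(\delta)$ of the top or bottom of the pixel. Those abscissae have measure

$$O\big(\min(\Delta,\delta/|m_k|)\big)=O(\Delta^2\rho).$$

The move therefore changes the pixel average by $O(\delta\rho)$. Freezing $B$ across the pixel costs a further $O(\delta/\ell)$. Since

$$\kappa_k(z)=\Delta^{-2}\big|\{x'\in[x,x+\Delta]:P_k(x')\in[y,y+\Delta]\}\big|,$$

we conclude that

$$\bar r(z)=B(x)\kappa_k(z)+O(\delta\rho). \tag{22}$$

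Apply (18) to $v=B\kappa_k$, with $v_i=B\lambda_{k,i}$. The term $v-v_1$ is $O(\delta\rho)$ by (19) and (21).

For the $i$th summand, write $\mathcal D_i=\mathcal D_{i-1}\nabla_i^3$. In each application of $\nabla_i^3$, we may subtract from $B$ its value at the first of the four points, because $\lambda_{k,i}-\lambda_{k,i+1}$ is affine. The summand is therefore bounded by a constant times

$$\frac\delta\ell\cdot\frac G{\omega_i}\cdot\frac{\rho\,\omega_i}w=\delta\rho\,\frac G{\ell w}\lesssim\delta\rho .$$

Together with (20), (22) and (14), this gives

$$|T(\bar f-\bar F)|\lesssim\delta\rho\lesssim\tau/A,$$

which proves (ii).

**Step 5: Bounding the noise.** The functional $T$ involves $O(M)$ pixels, each with coefficient $O(1/M)$. Since $\tau\lesssim1$, inequality (8) bounds the probability in (iii) by $2\exp(-n\Delta^2M\tau^2/C)$. Finally, (13), (14) and (1) give

$$n\Delta^2M\tau^2\gtrsim n\,(c^2w\ell)\,\frac{(cw)^2w^2}{\Delta^4}\gtrsim A\log N\,\frac{nh\delta^5}{\Delta^4}\ge A\log N.$$

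This proves (iii). ■

## Appendix III
## Proof of the Lower Bounds

We use Assouad's lemma [15] in the following form. Suppose a family is indexed by signs $\zeta_I$, and its restriction to each of several disjoint regions depends only on the corresponding sign. Suppose that flipping any sign changes the image by at least $b$ in squared $L_2$ norm. If $J$ of the signs can each be flipped with Kullback–Leibler divergence at most $1/2$, whatever the other signs are, then the minimax risk is $\gtrsim Jb$.

For $n$ or $N$ below a fixed constant, the single-exposure bounds follow by monotonicity from those for larger values. The same applies in Theorem 3, where bounded $N$ forces bounded $n$ and the unbinned bound suffices. We may therefore take the windows below to be as short as a fixed constant requires.

**The family.** Let

$$H(x)=y_*+x/4+x^2/8\quad\text{on }[-1,2],$$

extended affinely as a $C^1$ function. The offset $y_*\in[1/4,1/2]$ will be chosen later. On $[0,1]$, the slope lies in $[1/4,1/2]$.

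Divide $[0,1]$ into windows $I$ of length $\ell$, and put $\eta=\varepsilon\ell^\alpha$, where $\varepsilon$ is a small constant. Let $b_0$ be the nonnegative $C^1$ bump supported on $[0,1]$ whose second derivative is $1,-1,1$ on $[0,\frac14]$, $[\frac14,\frac34]$, $[\frac34,1]$. Let $d_I$ be the translate of $\eta b_0(x/\ell)$ supported on $I$.

For signs $\zeta_I$, set $r=\sum_I\zeta_Id_I$ and

$$f_\zeta=1+1_{\{y>H(x)+2r(x)\}}+2\cdot1_{\{y>H(x)-r(x)\}}. \tag{23}$$

Unused edges are omitted by taking $\varphi_k\equiv1$. Flipping one sign changes the image by $\asymp\ell\eta$ in squared norm. It therefore suffices to make half of the signs hard to test in order to obtain risk $\gtrsim\eta$.

We check that these images belong to $\mathcal F^\circ$. Put $\Lambda=\eta/\ell^2$. Each window consists of three pieces on which $r''$ has constant sign and $|r''|\asymp\Lambda$. Also $|r'|\lesssim\Lambda\ell$. Thus $r'$ has $(\alpha-1)$-Hölder constant $O(\varepsilon)$.

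If $\alpha=2$, both edges have second derivative at least $1/8$ on $[-1,2]$, which gives the turning condition. If $\alpha<2$ and $\ell$ is small, then $\Lambda$ is large, and the second derivatives of both edges have magnitude $\asymp\Lambda$ on each piece. Their slopes differ from $H'$ by $O(\Lambda\ell)$, so any given slope occurs on $O(\Lambda)$ pieces. The distribution of slopes again has bounded density.

**The unbinned term.** Since $f_\zeta\ge1$, a flip has divergence $O(n\ell\eta)$ even when exact photon positions are observed. Taking $\ell\asymp n^{-1/(\alpha+1)}$ gives $n^{-\alpha/(\alpha+1)}$.

For images without edges, add signed smooth bumps of height $\varepsilon\ell^\beta$ to a positive constant on $\ell^{-2}$ squares. Taking $\ell\asymp n^{-1/(2\beta+2)}$ gives $n^{-\beta/(\beta+1)}$. These classical constructions [2] prove the term $n^{-s/(s+1)}$.

**The effect of a flip on the counts.** Assume now that $\ell\gtrsim\Delta$ and $\eta\lesssim\varepsilon\Delta$. Let $f_0$ be (23) with $r=0$. For a horizontal grid line at ordinate $a$,

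$$\int_a^\infty(f_0-f_\zeta)(x,y)\,dy=\Phi(H(x)-a,r(x)),$$

where

$$\Phi(v,r)=(v+2r)_++2(v-r)_+-3v_+ .$$

The function $\Phi$ is Lipschitz and vanishes for $|v|\ge2|r|$. Moreover,

$$\int\Phi(v,r)\,dv=3r^2,$$

whatever the sign of $r$.

Let $x_a$ be the point where $H$ crosses this grid line. For $d=d_I$, the function $\Phi(H(x)-a,\pm d(x))$ vanishes unless $x_a\in I$ and $|x-x_a|\lesssim d(x_a)$. Linearizing $H$ and freezing $d$ on that interval gives

$$\int\Phi(H(x)-a,\pm d(x))\,dx=\frac{3d(x_a)^2}{H'(x_a)}\big(1+O(\eta/\ell)\big). \tag{24}$$

The mass of $f_0-f_\zeta$ in a pixel is the difference of two such integrals, restricted to its column.

Call a crossing *close* if $x_a$ is within $C\eta$ of a vertical grid line, with $C$ large enough to cover the support just described. Let $\nu_I$ count the close crossings in $I$. Under a flip, a close crossing changes the masses of at most four pixels, each by $O(\eta^2)$. At any other crossing, the entire integral lies in one column. By (24), it changes two pixel masses by $O(\eta^3/\ell)$.

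There are $O(\ell/\Delta)$ crossings in a window. The divergence between Poisson laws with means $\mu,\mu'$ is at most $(\mu-\mu')^2/\mu'$. A flip therefore has divergence

$$\mathrm{KL}_I\lesssim\frac n{\Delta^2}\Big(\nu_I\eta^4+\frac{\eta^6}{\ell\Delta}\Big). \tag{25}$$

A close crossing requires a lattice point within vertical distance $O(\eta)$ of $H$. Averaging over a uniform offset $y_*\in[1/4,1/2]$ gives

$$\mathbb E_{y_*}\nu_I\lesssim\ell\eta/\Delta^2. \tag{26}$$

**The intermediate term and Theorem 3.** Let $n\le N^{(3\alpha-1)/(\alpha+1)}$, so that $\delta=(nN^2)^{-\alpha/(5\alpha+1)}$. If $\delta\ge\Delta$, then $\delta\le n^{-\alpha/(\alpha+1)}$ and the unbinned bound suffices.

Otherwise take $\ell\asymp\delta^{1/\alpha}$. Then $\ell\gtrsim\Delta$, $\eta\lesssim\varepsilon\Delta$ and $\eta\Delta\lesssim\ell^2$. By (25) and (26),

$$\mathbb E_{y_*}\mathrm{KL}_I\lesssim n\ell\eta^5/\Delta^4\lesssim\varepsilon^5 .$$

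The bound (25) does not depend on the other signs. For small $\varepsilon$, some offset therefore gives $\mathrm{KL}_I\le1/2$ in at least half of the windows. The risk is $\gtrsim\eta\asymp\delta$.

For several exposures, the divergences add, and (26) holds for every translate of the lattice. The same calculation, with $\sum_jn_j=n$, proves Theorem 3.

**The saturation term.** Take $\ell\asymp N^{-1/(\alpha+1)}$, so that $\ell\eta\asymp\varepsilon\Delta^2$. By (26), some offset gives $\nu_I=0$ in at least half of the windows. We modify the family so that flips in these windows are exactly invisible.

Formula (24) also holds when $d$ is multiplied by a constant near one. By the intermediate value theorem, each crossing has a number $t_a=O(\eta/\ell)$ such that the integrals for $+d_I$ and $-(1+t_a)d_I$ are equal.

Let $\chi$ be a smooth cutoff supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. When $\zeta_I=-1$, replace $d_I$ by

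$$d_I(x)\Big(1+\sum_at_a\chi\big((x-x_a)/\Delta\big)\Big).$$

Crossings are at least $2\Delta$ apart, so the corrections do not interfere. They change the second derivative by

$$O\big(\eta^2/(\ell\Delta^2)\big)=O(\varepsilon\Lambda).$$

The verification of membership in $\mathcal F^\circ$, and the separation between images, therefore remain valid.

In a window without close crossings, a flip now changes no pixel mass. For every $n$, the risk is thus $\gtrsim\eta\asymp N^{-\alpha/(\alpha+1)}$. This completes the lower bound in (4).

**Unrestricted edges.** In (23), take $H$ to be the horizontal midline of a row of pixels, and take $r\equiv\pm\Delta/5$. The two images belong to $\mathcal F$ and have identical pixel masses. Their squared distance is $\asymp\Delta$. Together with the unbinned term, this proves the lower bound in (5). ■
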